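# On the semiparametric Fisher information rate and its attainment for compound Gaussian processes with arbitrary texture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Gaussian process is the product of a stationary Gaussian speckle and the square root of a texture. Semiparametric bounds for the spectral parameters of the speckle are known when the samples are independent, and when the texture is constant. In this paper, the speckle is correlated in time and the texture is an arbitrary stationary process of unknown law, with no mixing or moment condition. We give an explicit family of estimating functions that are unbiased for every texture, and we prove that it is complete. We then show that the semiparametric Fisher information matrix (FIM) has a limiting rate, and that a single estimator attains the corresponding bound for all ergodic textures. This estimator is locally asymptotically minimax over records with a vanishing proportion of interruptions. It is also minimax over arbitrary uninterrupted texture sequences, where the exact constant is the inverse FIM rate of the phase process. Finally, the semiparametric Whittle formula for a constant texture overstates the information for every texture law, unless an explicit sequence of lag coefficients vanishes.

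## I. Introduction

Heavy-tailed signals such as sea clutter are commonly described by a Gaussian speckle whose local power is modulated by a texture [1]. In measured data both factors are correlated in time [2]. The parameters of interest, for example a Doppler frequency or a direction of arrival, belong to the spectrum of the speckle. The law of the texture is rarely known.

The accuracy with which these parameters can be estimated is understood in two extreme cases. For independent and identically distributed (i.i.d.) samples, Tyler's estimator is minimax [3], the semiparametric FIM is known [4], and rank-based estimators attain the bound at a chosen density generator [5]. For a constant texture, the process is a spherically invariant random process (SIRP). Delmas, Abeida and Fortunati [6] obtained its semiparametric FIM rate as a corrected Whittle formula, which was extended to complex and cyclostationary SIRPs in [7]. The formulas for the two cases differ [6, Sec. V-C, Remark 5], and neither applies to a correlated speckle with a varying texture.

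Both cases are tractable because whitening the speckle commutes with multiplication by the texture. The whitened data then split into radii, which are sufficient for the texture, and directions, which do not depend on it. This splitting is lost in general. Existing methods assume that the modulation is known [8], let it act on the innovations [9], or discard the amplitudes [10].

The present paper treats the general case, with a known mean. Its contributions are as follows.

- The estimating functions that are unbiased for every texture are generated by explicit Mellin moments (Result 1).
- The semiparametric FIM rate exists for every stationary texture law. It lies between the FIM rate of the phases and the rate of [6] (Results 2 and 3).
- One estimator, which uses no model of the texture, attains the bound (Result 4). Matching lower bounds are given in Result 5.

Several ideas are borrowed. Estimating functions that are unbiased for all mixing laws were studied for independent data in [11], [12], [13], and efficiency with deterministic nuisance sequences in [14]. Reaching efficiency through a growing set of moments goes back to [15], [16]. Projection on second derivatives of the likelihood is taken from [17]. The new steps are the completeness proof for a correlated speckle and the passage to a dependent record with no assumption on the dynamics of the texture.

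Section II sets out the model. Section III studies the FIM of a finite sample, and Section IV its rate. Section V constructs the estimator and states its optimality. Section VI illustrates the results on a first-order autoregressive (AR(1)) speckle, and Section VII concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm Fro}$ for the Frobenius norm. Inequalities between symmetric matrices refer to the positive semidefinite order. The symbol $*$ denotes convolution, and $\hat\nu(\lambda)=\int e^{i\lambda^Ty}d\nu(y)$. A prime with subscript $v$ denotes the derivative with respect to $\theta$ in the direction $v$. The constant $C$ may change from line to line.

## II. Statistical Background

### A. Preliminaries on compound Gaussian processes

We observe

$$x_k=\sqrt{\tau_k}\,z_k\in\mathbb R^m,\qquad m\ge1. \tag{1}$$

The speckle $(z_k)$ is a zero-mean stationary Gaussian process, independent of the texture $(\tau_k)$. Its covariances are $R(k)={\rm E}(z_kz_0^T)$ and its spectrum is $S_\theta(f)$. The parameter belongs to a compact convex set $\Theta\subset\mathbb R^r$, and its true value is interior. We assume throughout:

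- **(A1)** $S_\theta(f)$ is continuous in $f$ and positive definite, and $\theta\mapsto S_\theta$ is twice continuously differentiable for the uniform norm.
- **(A2)** $S_\theta=aS_{\theta'}$ implies $\theta=\theta'$, and $S'_v=aS_\theta$ implies $v=0$, for any scalar $a$.

By (A1), $c_1I\le S_\theta(f)\le c_2I$ for some $c_1,c_2>0$. Assumption (A2) removes the scale, which is absorbed by the texture.

Let $\Sigma_n$ be the covariance of $z=(z_1^T,\dots,z_n^T)^T$, let $s_n(z)$ be its Gaussian score, and put $s_{n,v}=v^Ts_n$. We also write

$$u_k=x_k/\|x_k\|,\qquad y_k=\log\|x_k\|,\qquad \rho_k=\|z_k\|.$$

The *phases* $u_k$ do not depend on the texture. For $m=1$ they are the signs of the samples.

The letter $G$ denotes any stationary law on $(0,\infty)^{\mathbb Z}$, and $G_n$ its marginal on $n$ consecutive times. We also use deterministic textures. A *record of size $n$* is a sequence $\tau\in[0,\infty)^{\mathbb Z}$ with exactly $n$ nonzero terms. It is *uninterrupted* if these terms are consecutive. Zeros between them represent missing samples or pauses. The empirical law of the record is

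$$G_\tau=\frac1n\sum_{k:\,\tau_k>0}\delta_{(\tau_{k+j})_{j\in\mathbb Z}} .$$

We fix a metric $d$ for weak convergence on $[0,\infty)^{\mathbb Z}$. If $\tau^{(n)}$ consists of the first $n$ terms of an ergodic texture of law $G$, then $G_{\tau^{(n)}}\to G$ almost surely.

### B. Reminder on Whittle's formula for SIRPs

For a constant texture with an unknown nondegenerate distribution, the FIM rate of [6, Result 8] is

$$v^TI^{\rm SIRP}v=\frac12\int_0^1{\rm Tr}\big[(S^{-1}S_v')^2\big]df-\frac1{2m}\Big(\int_0^1{\rm Tr}(S^{-1}S_v')\,df\Big)^2. \tag{2}$$

### C. Reminder on Gaussian decoupling

Let $(X_1,\dots,X_M)$ be jointly Gaussian centered vectors with covariance $T$, and let $T_0$ be the block diagonal part of $T$. If $p_-T_0\le T\le p_+T_0$ with $p_\pm>0$, then for nonnegative functions $h_j$ [18, Th. 1]

$$\prod_j\big({\rm E}h_j(X_j)^{p_-}\big)^{1/p_-}\le{\rm E}\prod_jh_j(X_j)\le\prod_j\big({\rm E}h_j(X_j)^{p_+}\big)^{1/p_+}. \tag{3}$$

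Each side needs only its own matrix inequality. The following consequence allows the summands to vary arbitrarily with time, so it can be applied conditionally on any texture.

**Lemma 1.** *There are numbers $\omega_w$ with $\omega_w/w\to1$ and the following property. Let $Y_k$ be centered functions of $(z_{k+1},\dots,z_{k+w})$, bounded by a common constant, at most $n$ of which are nonzero. Put $Z=n^{-1/2}\sum_kY_k$. Then:*

*(a)* ${\rm Var}(\sum_kY_k)\le\omega_w\sum_k{\rm E}Y_k^2$.

*(b)* ${\rm E}e^{aZ}\le e^{Ca^2}$ *for all real $a$.*

*(c)* $\log{\rm E}e^{aZ}-\frac12a^2{\rm Var}(Z)\to0$ *as $n\to\infty$, for each real $a$.*

*For given $w$ and a given bound, (b) and (c) are uniform in $\theta$ and in the functions.*

## III. Semiparametric FIM for an Arbitrary Texture

Let $\mathcal U_n$ be the space of bounded functions $F(x_1,\dots,x_n)$ such that ${\rm E}_{\theta,\tau}F=0$ for every $\tau\in(0,\infty)^n$. These functions are orthogonal to all nuisance scores. The efficient score $\bar s_n$ is the orthogonal projection of the observed score ${\rm E}(s_n|x)$ on the closure of $\mathcal U_n$ in $L^2(P_{\theta,G})$. The semiparametric FIM is $\bar I_n(\theta|G)={\rm E}(\bar s_n\bar s_n^T)$. Equivalently,

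$$v^T\bar I_nv=\sup_{F\in\mathcal U_n}\int Q_F\,dG_n,\qquad Q_F(\tau)={\rm E}_{\theta,\tau}\big(2Fs_{n,v}-F^2\big). \tag{4}$$

The function $Q_F$ is bounded, and it is continuous on $(0,\infty)^n$ because dilations act continuously on $L^1$. By (4), a bounded estimator that is unbiased near $\theta$ for all textures has covariance at least $\bar I_n^{-1}$. This is the semiparametric Cramér-Rao bound (CRB).

For $\lambda\in\mathbb R^n$ and a bounded function $g$ of $u=(u_1,\dots,u_n)$, define the Mellin moment

$$M_\theta(\lambda,g)={\rm E}_\theta\Big[g(u)\prod_{k=1}^n\rho_k^{\,i\lambda_k}\Big]$$

and the function

$$\phi_{\theta,\lambda,g}(x)=\big[M_\theta(\lambda,1)\,g(u)-M_\theta(\lambda,g)\big]\prod_{k=1}^n\|x_k\|^{i\lambda_k}. \tag{5}$$

The texture multiplies the expectation of (5) by $\prod_k\tau_k^{i\lambda_k/2}$. This expectation is zero at $\tau=1$, hence for every texture. We call *Mellin functions of length $n$* the real and imaginary parts of (5), with $\lambda\in\mathbb Q^n$ and $g$ a monomial. They are countably many, bounded, and twice continuously differentiable in $\theta$.

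The key fact is that the Mellin moments have no common zero, whatever the correlation of the speckle.

**Lemma 2.** *For every $\lambda\in\mathbb R^n$ there is a monomial $g$ with $M_\theta(\lambda,g)\ne0$.*

Let $H$ be a law on $(0,\infty)^n$ and $h$ a bounded function with $\int h\,dH=0$. Denote by $i_v(H,h)$ the Fisher information at $a=0$ of the submodel $a\mapsto(\theta+av,(1+ah)H)$.

**Result 1.** *For every $G$ and $n$:*

*(i) The Mellin functions of length $n$ span a dense subspace of $\mathcal U_n$ for the norm of $L^2(P_{\theta,G})$.*

*(ii) With $H\to G_n$ in the weak sense,*

$$v^T\bar I_n(\theta|G)v=\liminf_{H\to G_n}\ \inf_h\ i_v(H,h). \tag{6}$$

Thus the Mellin functions carry all the information that survives in the least favorable parametric submodels near $G$.

## IV. FIM Rate Limit for a Stationary Texture

Let $I_n^{\rm Ph}$ be the FIM of $(u_1,\dots,u_n)$. Put $b_v=\frac1m\int_0^1{\rm Tr}(S^{-1}S_v')df$, and let $A_v(\ell)$ be the Fourier coefficients of $S^{-1}(S'_v-b_vS)S^{-1}$. Define the lag coefficients

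$$d_v(\ell)={\rm Tr}\big[A_v(\ell)^TR(\ell)\big].$$

**Result 2.** *For every stationary $G$, the limits*

$$\bar I(\theta|G)=\lim_{n\to\infty}\frac1n\bar I_n(\theta|G),\qquad I^{\rm Ph}(\theta)=\lim_{n\to\infty}\frac1nI_n^{\rm Ph}(\theta)$$

*exist and satisfy*

$$0<I^{\rm Ph}\le\bar I(\theta|G)\le I^{\rm SIRP}. \tag{7}$$

*Moreover, there is $c>0$, depending only on $m,c_1,c_2$, such that for all $G$, $v$ and $\ell\ge0$,*

$$v^T\bar I(\theta|G)v\le v^TI^{\rm SIRP}v-c\,d_v(\ell)^2. \tag{8}$$

Inequality (8) holds even if the texture happens to be constant. Formula (2) therefore includes the value of knowing that it is constant. In models whose spectra are all flat, every $d_v(\ell)$ vanishes, so this loss does not appear in the i.i.d. theory. For a scalar speckle whose covariances are all nonzero, it occurs in every direction $v\ne0$.

The rate has a closed form at any point where the speckle is white.

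**Result 3.** *If $S_\theta(f)=I$ at the true value of $\theta$, then*

$$v^T\bar I(\theta|G)v=\frac12\sum_{k\in\mathbb Z}\xi_{|k|}\|R_v'(k)\|_{\rm Fro}^2-\frac{\xi_0}{2m}\big[{\rm Tr}R_v'(0)\big]^2, \tag{9}$$

*where*

$$\xi_k=\frac{{\rm E}\big\{[{\rm E}(\rho_0\rho_k\,|\,y_j,\ j\in\mathbb Z)]^2\big\}}{{\rm E}(\rho_0^2\rho_k^2)} .$$

*At such a point, $\bar I(\theta|G)>I^{\rm Ph}$ for every $G$.*

For a SIRP, the $y_j$ determine the texture, so $\xi_k=1$ and (9) reduces to (2). For an i.i.d. texture, $\xi_0$ is the coefficient $\xi_{2,m}$ of [6, Lemma 2], and the lag-zero part of (9) is the usual information for the shape matrix. The two known cases are thus instances of one formula.

## V. Efficient Estimation

### A. Construction of the estimator

By convention, a function of a window of samples is set to zero when one of these samples is zero.

The Appendix provides a finite vector $g_0$ of bounded functions of $w_0$ consecutive phases such that

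$$\|{\rm E}_\theta g_0-{\rm E}_{\theta'}g_0\|\ge C^{-1}\|\theta-\theta'\|\quad\text{on }\Theta. \tag{10}$$

The preliminary estimator $\tilde\theta$ minimizes the distance from ${\rm E}_\theta g_0$ to the average of $g_0$ over the windows that contain no zero.

Enumerate the Mellin functions of all lengths. For an integer $N$, let $\Phi_\theta$ be the vector of all translates of the first $N$ of them that fit in $\{1,\dots,N\}$. Write $\Phi_{\theta,k}=\Phi_\theta(x_{k+1},\dots,x_{k+N})$, and put

$$\Psi(\theta)=\frac1n\sum_{k\in\mathbb Z}\Phi_{\theta,k},\qquad \hat D=-\frac{\partial\Psi}{\partial\theta^T}(\tilde\theta),\qquad \hat\Omega=\frac1n\sum_{k\in\mathbb Z}\Phi_{\tilde\theta,k}\Phi_{\tilde\theta,k}^T+\frac1NI .$$

The estimator $\hat\theta_n$ is the projection on $\Theta$ of

$$\tilde\theta+(\hat D^T\hat\Omega^{-1}\hat D)^{-1}\hat D^T\hat\Omega^{-1}\Psi(\tilde\theta). \tag{11}$$

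It is given an arbitrary value in $\Theta$ when (11) is undefined.

### B. Attainment of the bound

The following is the main result.

**Result 4.** *There is a sequence $N=N_n\to\infty$, depending only on the spectral model, with the following property. Let $\theta_n\to\theta$, and let $\tau^{(n)}$ be records of size $n$ such that $G_{\tau^{(n)}}\to G$. Then, under $(\theta_n,\tau^{(n)})$,*

$$n\,{\rm E}\big[(\hat\theta_n-\theta_n)(\hat\theta_n-\theta_n)^T\big]=V_n+o(1),\qquad V_n\le\bar I(\theta|G)^{-1}+o(1), \tag{12}$$

*and the Prokhorov distance between the law of $\sqrt n(\hat\theta_n-\theta_n)$ and $\mathcal N(0,V_n)$ tends to zero.*

*For arbitrary uninterrupted records, convergent or not, the same holds with $V_n\le I^{\rm Ph}(\theta)^{-1}+o(1)$.*

### C. Matching lower bounds

**Result 5.** *Fix $q\in\mathbb R^r\setminus\{0\}$.*

*(i) Define the local minimax risk over all estimators $\check\theta$ and all records of size $n$ by*

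$$\mathcal R_n(\epsilon)=\inf_{\check\theta}\ \sup_{\|\vartheta-\theta\|\le\epsilon,\ d(G_\tau,G)\le\epsilon}n\,{\rm E}_{\vartheta,\tau}\big[q^T(\check\theta-\vartheta)\big]^2 .$$

*Then*

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\mathcal R_n(\epsilon)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathcal R_n(\epsilon)=q^T\bar I(\theta|G)^{-1}q. \tag{13}$$

*(ii) Let $F$ be a bounded function of $w$ consecutive samples. Suppose that ${\rm E}_{\theta,G'}F=0$ for every stationary $G'$, and that ${\rm E}_{\theta,G}(Fs_w)=q$. Then*

$$\liminf_{n\to\infty}\frac1n{\rm Var}_{\theta,G}\Big(\sum_{k=0}^{n-w}F(x_{k+1},\dots,x_{k+w})\Big)\ge q^T\bar I(\theta|G)^{-1}q .$$

*(iii) For every nonempty open $O\subset\Theta$ and all estimators $\check\theta_n$ based on uninterrupted records,*

$$\liminf_{n\to\infty}\ \sup_{\vartheta\in O}\ \sup_{\tau\in(0,\infty)^n}\frac{n\,{\rm E}_{\vartheta,\tau}[q^T(\check\theta_n-\vartheta)]^2}{q^TI^{\rm Ph}(\vartheta)^{-1}q}\ge1 .$$

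We add four comments on Results 4 and 5.

1. *Random textures.* For a stationary ergodic texture, (12) holds along almost every realization. The last assertion of Result 4 bounds the conditional risk uniformly. Fatou's lemma therefore gives the same upper bound for the unconditional mean square error. A nonergodic texture is handled through its ergodic components.

2. *Tyler's minimax property for time series.* Part (iii) and Result 4 identify the exact worst-case constant over all textures. The estimator (11) attains this constant, and it also uses the amplitudes whenever they carry information.

3. *Sliding-window methods.* In part (ii), $F$ is the influence function of an estimator of $q^T\theta$. The statement covers regular M-estimators and moment estimators with a bounded influence function of fixed length that are consistent for all stationary textures.

4. *Scope of (13).* The least favorable records in part (i) consist of long runs separated by pauses. If $R(k)=0$ for $|k|>L$ on $\Theta$, pauses of $L$ samples suffice. In general they are long. For uninterrupted records, $\bar I(\theta|G)^{-1}$ is shown here to be the limit of the normalized CRB and the bound for the class in (ii). We do not prove that (13) remains true when pauses are excluded.

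## VI. Illustrations

Consider a scalar AR(1) speckle, with $R(k)=a^{|k|}$ and $\theta=a$. Formula (2) gives $I^{\rm SIRP}=1/(1-a^2)$, and $d_v(0)=-2a/(1-a^2)$ for $v=1$. Evaluating the constant in the proof of (8) yields, for every $G$,

$$\bar I(a|G)\le\frac1{1-a^2}-\frac{a^2}{6+a^2}. \tag{14}$$

For $a\neq0$, the limit of the normalized CRB is thus strictly larger than the value $1-a^2$ found in [6].

At $a=0$, (9) gives $\bar I=\xi_1$, while $I^{\rm Ph}=4/\pi^2$. Suppose that the $1/\tau_k$ are i.i.d. gamma variables, so that $x_k$ is Student distributed with $\nu$ degrees of freedom. Then

$${\rm E}(\rho_k|x_k)=\frac{\Gamma(\nu/2+1)}{\Gamma((\nu+1)/2)}\sqrt{\frac{2x_k^2}{\nu+x_k^2}},\qquad {\rm E}\frac{x_k^2}{\nu+x_k^2}=\frac1{\nu+1},$$

and therefore

$$\xi_1=\frac4{(\nu+1)^2}\left[\frac{\Gamma(\nu/2+1)}{\Gamma((\nu+1)/2)}\right]^4 .$$

The resulting limits of $n\,{\rm CRB}(a)$ are as follows.

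| Constant texture | $\nu=10$ | $\nu=5$ | $\nu=3$ | $\nu=1$ | Signs only |
|---|---|---|---|---|---|
| 1 | 1.095 | 1.180 | 1.281 | 1.621 | 2.467 |

The estimator (11) attains each of the first five values without knowing which texture is present.

## VII. Conclusion

The semiparametric FIM rate of a compound Gaussian process exists for every stationary texture and every continuous positive definite spectrum. A single estimator built from Mellin moments attains the associated bound, and is also minimax over arbitrary texture sequences. The extension of (13) to uninterrupted records remains open. So do an explicit growth rate for $N_n$ and the treatment of an unknown mean or of additive noise.

## Appendix

### A. Proof of Lemma 1

Let $S^{(L)}$ be the Fejér mean of $S$ of degree $L$. Let $\eta_L$ be $2/c_1$ times the supremum over $(\theta,f)$ of the spectral norm of $S-S^{(L)}$. Then $\eta_L\to0$.

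Consider windows of the speckle separated by at least $L$ samples. The spectrum $S^{(L)}$ contributes nothing to $T-T_0$, so (3) holds with $p_\pm=1\pm\eta_L$, the lower bound requiring $\eta_L<1$. For bounded centered functions $W_j$ of these windows, it gives

$$\frac1{p_-}\sum_j\log{\rm E}e^{ap_-W_j}\le\log{\rm E}e^{a\sum_jW_j}\le\frac1{p_+}\sum_j\log{\rm E}e^{ap_+W_j}. \tag{15}$$

Letting $a\to0$ shows that ${\rm Var}(\sum_jW_j)$ lies between $p_-\sum_j{\rm E}W_j^2$ and $p_+\sum_j{\rm E}W_j^2$.

Split the indices $k$ into residue classes modulo $w+L$. The Cauchy-Schwarz inequality across classes gives (a), with $\omega_w=\min_L(1+\eta_L)(w+L)$. Hölder's inequality across classes, (15) and Hoeffding's lemma give (b).

For (c), cut $\mathbb Z$ into alternating blocks of $K$ and $w+L$ indices. Choose the offset so that the short blocks contain at most $n(w+L)/K$ nonzero terms. By (a), removing these terms changes $Z$ by $O(\sqrt{(w+L)/K})$ in $L^2$. By (b), it changes $\log{\rm E}e^{aZ}$ and ${\rm Var}(Z)$ by the same order.

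Let $W_j$ be the contributions of the long blocks to $Z$. They are $O(K/\sqrt n)$, and $\sum_j{\rm E}W_j^2\le C$ by (a). By (15), both $\log{\rm E}e^{a\sum W_j}$ and $\frac12a^2{\rm Var}(\sum W_j)$ equal $\frac12a^2\sum{\rm E}W_j^2+O(\eta_L)+o(1)$. Let $n$, $K$ and $L$ tend to infinity in this order. ∎

### B. Proof of Lemma 2

Suppose that $M_\theta(\lambda,g)=0$ for all monomials. A complex measure on a product of spheres is determined by its moments, so the same holds for all bounded $g$.

Let $\zeta_k$ be the first coordinate of $z_k$, and let $K$ be the inverse covariance of $\zeta=(\zeta_1,\dots,\zeta_n)^T$. For each of the $2^n$ orthants $O$ of $\mathbb R^n$, define a linear form on $\mathbb C[\zeta]$ by

$$L_O(p)={\rm E}\Big[p(\zeta)\,\mathbf 1_O(\zeta)\prod_k|\zeta_k|^{i\lambda_k}\Big].$$

Since $\zeta_k/\rho_k$ is a function of $u_k$, the assumption gives $L_O(1)=0$ for all $O$. Polynomials are dense in the $L^2$ space of a Gaussian measure, so the forms $L_O$ are linearly independent. Their common kernel $\mathcal K$ thus has codimension $2^n$ and contains $1$.

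Put $U_k=\zeta_k(K\zeta)_k$. Integrate over $O$ the derivative with respect to $\zeta_k$ of $\zeta_k\,p(\zeta)\prod_j|\zeta_j|^{i\lambda_j}e^{-\zeta^TK\zeta/2}$. The boundary term vanishes, and we obtain

$$U_kp-(1+i\lambda_k)p-\zeta_k\partial_kp\in\mathcal K\qquad\text{for all }p\in\mathbb C[\zeta]. \tag{16}$$

The quadrics $U_1,\dots,U_n$ have no common complex zero other than the origin. Indeed, a zero with support $A$ satisfies $K_{AA}\zeta_A=0$, and $K_{AA}$ is positive definite. By Bézout's theorem, the ideal they generate has codimension $2^n$. Let $\mathcal C$ be a complement of this ideal spanned by homogeneous polynomials. It contains the constants.

A homogeneous polynomial of degree $e$ is an element of $\mathcal C$ plus a sum $\sum_kU_kp_k$, with each $p_k$ homogeneous of degree $e-2$. By (16), this sum is congruent modulo $\mathcal K$ to a polynomial of degree $e-2$. Induction on $e$ gives $\mathbb C[\zeta]=\mathcal C+\mathcal K$. Since $\dim\mathcal C={\rm codim}\,\mathcal K$, the sum is direct. This contradicts $1\in\mathcal C\cap\mathcal K$. ∎

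This kind of dimension count is classical for hypergeometric integrals [19].

### C. Proof of Result 1

Use the coordinates $(y,u)$, and regard texture laws as laws of $t=\frac12\log\tau$. If $P$ is the law of the data at $t=0$, their law under $G$ is $G_n*P$, where convolution acts on $y$. For a finite signed measure $\mu$, let $\mu_g$ be the $y$-marginal of $g(u)\mu$. Then $P_g$ has an integrable density, and $\hat P_g=M_\theta(\cdot,g)$.

**Step 1 (division).** Let $\gamma$ be a product of Fejér kernels on $\mathbb R^n$. It is a probability density, and $\hat\gamma$ has compact support. By Lemma 2 and compactness, finitely many monomials $g_j$ satisfy $\sum_j|\hat P_{g_j}|^2>0$ on this support.

Wiener's division lemma [20] states that if $\varphi\in L^1$ and $\hat\varphi$ does not vanish on the support of $\hat\gamma$, then $\gamma=\kappa*\varphi$ for some $\kappa\in L^1$. Apply it with $\hat\varphi=\sum_j|\hat P_{g_j}|^2$ and take real parts. This gives real $\kappa_j\in L^1$ such that

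$$\gamma=\sum_j\kappa_j*P_{g_j}. \tag{17}$$

**Step 2 (representation).** Suppose that $\mu$ annihilates all Mellin functions. By continuity, $\hat P_1\hat\mu_g=\hat P_g\hat\mu_1$ on $\mathbb R^n$ for every monomial $g$. The function $\hat P_1$ is real analytic and equals $1$ at the origin, so it is nonzero on a dense set. Hence $\hat P_{g'}\hat\mu_g=\hat P_g\hat\mu_{g'}$ for all monomials $g,g'$. This means that $P_{g'}*\mu=\mu_{g'}*P$. By (17),

$$\gamma*\mu=\nu*P,\qquad \nu=\sum_j\kappa_j*\mu_{g_j}, \tag{18}$$

and $\nu$ is a finite signed measure.

**Step 3 (proof of (i)).** Let $\psi\in L^2(G_n*P)$ be orthogonal to the Mellin functions, and take $\mu=\psi\cdot(G_n*P)$. By (18), $\gamma*\mu$ annihilates $\mathcal U_n$. Since $\mu$ has a density, $\gamma*\mu\to\mu$ in total variation as $\gamma$ concentrates at the origin. Hence $\psi$ is orthogonal to $\mathcal U_n$.

**Step 4 (proof of (ii)).** For $F\in\mathcal U_n$, the inner product of $F$ with the score of the submodel is ${\rm E}_{\theta,H}(Fs_{n,v})$. Thus $i_v(H,h)\ge\int Q_FdH$. The continuity of $Q_F$ and (4) show that the right side of (6) is at least the left side.

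Conversely, apply (18) to $\mu=[{\rm E}(s_{n,v}|x)-v^T\bar s_n]\cdot(G_n*P)$. The resulting $\nu$ has total mass zero. Let $\pi$ be the normalized variation measure of $\nu$, or any law if $\nu=0$. Define

$$H=(1-\epsilon)\,\gamma*G_n+\epsilon\pi,\qquad hH=-(1-\epsilon)\nu .$$

Then $h$ is bounded and centered. The derivative at $a=0$ of the law of the data is

$$(1-\epsilon)\,\gamma*\big[v^T\bar s_n\cdot(G_n*P)\big]+\epsilon\,\pi*(s_{n,v}P).$$

The functional $(\alpha,\beta)\mapsto\int(d\alpha/d\beta)^2d\beta$ is jointly convex, and it does not increase when both measures are convolved with the same probability. Hence

$$i_v(H,h)\le(1-\epsilon)\,v^T\bar I_nv+\epsilon\,{\rm E}s_{n,v}^2 .$$

Let $\epsilon\to0$ and let $\gamma$ concentrate. ∎

### D. Proof of Result 2 and of (10) and (14)

**Existence.** For $F\in\mathcal U_w$, put $F_{[n]}=\omega_w^{-1}\sum_{k=0}^{n-w}F(x_{k+1},\dots,x_{k+w})$, which belongs to $\mathcal U_n$. The conditional expectation of $s_n$ given a window of the speckle is the score of that window. Lemma 1(a) therefore gives

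$$Q_{F_{[n]}}(\tau)\ge\frac1{\omega_w}\sum_{k=0}^{n-w}Q_F(\tau_{k+1},\dots,\tau_{k+w}). \tag{19}$$

With the convention of Section V-A applied to each summand, this also holds for textures with zeros. Integrating (19) gives $\liminf_nv^T\bar I_nv/n\ge v^T\bar I_wv/\omega_w$. Since $\omega_w/w\to1$ and ${\rm E}s_{n,v}^2\le Cn$, the limit exists and is finite.

Restricting $F$ to functions of the phases proves in the same way that $I^{\rm Ph}$ exists and that $I_w^{\rm Ph}/\omega_w\le I^{\rm Ph}\le\bar I$.

**Positivity and (10).** For nonzero $\alpha,\beta\in\mathbb R^m$, the expectation of ${\rm sign}(\alpha^Tu_k)\,{\rm sign}(\beta^Tu_0)$ is $\frac2\pi\arcsin{\rm Corr}(\alpha^Tz_k,\beta^Tz_0)$. Suppose that all these expectations have zero derivative in the direction $v$. At lag zero, $\alpha^TR(0)\beta=0$ then implies $\alpha^TR'_v(0)\beta=0$, so $R'_v(0)=aR(0)$ for some $a$. The other lags give $R_v'(k)=aR(k)$, and $v=0$ by (A2). Hence $I^{\rm Ph}>0$.

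The same argument shows that these expectations separate the points of $\Theta$. By compactness, finitely many of them have an injective derivative everywhere, which gives (10) for close pairs $(\theta,\theta')$. Finitely many more give it for the remaining pairs.

**Upper bounds.** Let $p_\sigma$ be the density of $(\sigma_kz_k)_{k\le n}$. With derivatives taken at $\sigma=1$, put

$$B_1=\sum_k\frac{\partial_{\sigma_k}p_\sigma}{p_1}=z^T\Sigma_n^{-1}z-mn,\qquad B_2=\sum_{k\le n-\ell}\frac{\partial_{\sigma_k}\partial_{\sigma_{k+\ell}}p_\sigma}{p_1}.$$

Differentiating the identity ${\rm E}_{\theta,\tau}F=0$ shows that every $F\in\mathcal U_n$ is orthogonal to $B_1(z)$ and $B_2(z)$, whatever the texture. Put $e_n=s_{n,v}-\frac12b_vB_1$. By (4),

$$v^T\bar I_nv\le\min_{\beta_1,\beta_2}{\rm E}(e_n-\beta_1B_1-\beta_2B_2)^2. \tag{20}$$

For a polynomial $p$,

$${\rm E}(pB_2)=\sum_k{\rm E}\big[z_k^T(\nabla^2p)_{k,k+\ell}\,z_{k+\ell}\big]. \tag{21}$$

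If $p$ has degree at most four, its Hermite expansion gives ${\rm E}\|\nabla^2p\|_{\rm Fro}^2\le12c_1^{-2}{\rm E}p^2$. Taking $p=B_2$ in (21) and using the Cauchy-Schwarz inequality, we get ${\rm E}B_2^2\le Cn$.

The Hessian of $e_n$ is $\Sigma_n^{-1}(\Sigma'_{n,v}-b_v\Sigma_n)\Sigma_n^{-1}$. Products and inverses of block Toeplitz matrices with continuous symbols agree, up to $o(\sqrt n)$ in Frobenius norm, with the block Toeplitz matrix of the corresponding symbol, provided the inverted symbols are positive definite [21]. Hence ${\rm E}e_n^2/n\to v^TI^{\rm SIRP}v$, and (21) gives ${\rm E}(e_nB_2)/n\to d_v(\ell)$. Now (20) yields (8) and completes (7).

**The AR(1) case.** Take $\ell=0$ and $\tilde z=\Sigma_n^{-1}z$. In terms of Wick products, $B_2=\sum_k(:\!z_k^2\tilde z_k^2\!:+:\!\tilde z_k^2\!:)$. The nonzero Fourier coefficients of $1/S$ are $K_0=(1+a^2)/(1-a^2)$ and $K_{\pm1}=-a/(1-a^2)$. Remove from $B_2$ its projection on $B_1$. By Wick's formula, the variance of the remainder, divided by $n$, tends to

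$$4(K_0^2+2a^2K_1^2)+16K_0+4+4K_1^2=\frac{4(6+a^2)}{(1-a^2)^2}.$$

Since ${\rm E}(e_nB_1)=o(n)$, (20) gives (14). ∎

### E. Proof of Result 3

Let $R^\circ$ be the traceless part of $R_v'(0)$. Here

$$e_n=\frac12\sum_k\rho_k^2\,u_k^TR^\circ u_k+\sum_{j>k}\rho_j\rho_k\,u_j^TR_v'(j-k)u_k .$$

The phases are i.i.d., uniform, and independent of the $\rho_k$ and the texture. Thus ${\rm E}(e_n|x)$ is obtained by replacing $\rho_j\rho_k$ with ${\rm E}(\rho_j\rho_k|y_1,\dots,y_n)$. Truncating these coefficients gives elements of $\mathcal U_n$. Since $B_1$ is orthogonal to $\mathcal U_n$, it follows that $v^T\bar s_n={\rm E}(e_n|x)$.

The terms of this sum are orthogonal, and

$${\rm E}(u_k^TR^\circ u_k)^2=\frac{2\|R^\circ\|_{\rm Fro}^2}{m(m+2)},\qquad{\rm E}(u_j^TAu_k)^2=\frac{\|A\|_{\rm Fro}^2}{m^2}\quad(j\ne k).$$

Stationarity, martingale convergence and dominated convergence over the lags give (9).

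The same calculation gives $I^{\rm Ph}$, with unconditional expectations in $\xi_k$. It remains to show that ${\rm E}(\rho_0\rho_k|y)$ is not constant. If it were, ${\rm E}(\tau_0^{i\lambda/2})\,{\rm Cov}(\rho_0^{i\lambda},\rho_0\rho_k)$ would vanish for all $\lambda$. The first factor is nonzero near $\lambda=0$. Differentiating the second would give ${\rm Cov}(\log\rho_0,\rho_0\rho_k)=0$, whereas this covariance is positive. ∎

### F. Proof of Result 4

**Step 1 (fixed $N$).** For given $(\theta,\tau)$, define the deterministic matrices

$$D=-{\rm E}\frac{\partial\Psi}{\partial\theta^T}(\theta),\qquad\Omega=\frac1n\sum_k{\rm E}(\Phi_{\theta,k}\Phi_{\theta,k}^T)+\frac1NI,\qquad J=D^T\Omega^{-1}D .$$

Let $\mathcal A_{n,N}$ be the set of pairs $(\theta,\tau)$ that meet three conditions: $\theta$ is at distance at least $1/N$ from the boundary of $\Theta$; $J\ge I/N$; and at least $n/2$ windows of length $w_0$ contain no zero. All estimates in this step are uniform on $\mathcal A_{n,N}$.

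By Lemma 1(b) and (10), $\tilde\theta-\theta$ and $\Psi(\theta)$ are $O(n^{-1/2})$ in every $L^p$. So are $\hat D-D$ and $\hat\Omega-\Omega$, because $\Phi_\theta$ and its first two derivatives are bounded. Moreover,

$$\Psi(\tilde\theta)=\Psi(\theta)-\hat D(\tilde\theta-\theta)+O(\|\tilde\theta-\theta\|^2).$$

Outside an event of probability $O(n^{-2})$, the matrices inverted in (11) are bounded below and the projection on $\Theta$ is inactive. Since $\Theta$ is bounded,

$${\rm E}\|\sqrt n(\hat\theta_n-\theta)-Z_n\|^2\to0,\qquad Z_n=\sqrt n\,J^{-1}D^T\Omega^{-1}\Psi(\theta).$$

The vector $Z_n$ is exactly centered. Put $V_n={\rm Cov}(Z_n)$. Lemma 1(a) gives $n\,{\rm Cov}(\Psi(\theta))\le\omega_N\Omega$, and therefore

$$V_n\le\omega_NJ^{-1}. \tag{22}$$

By Lemma 1(c), applied to linear forms along subsequences on which $V_n$ converges, the distance between the law of $Z_n$ and $\mathcal N(0,V_n)$ tends to zero.

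These convergences are uniform in the texture. We can thus choose $N_n\to\infty$ so slowly that the error in the mean square error matrix and the Prokhorov distance tend to zero uniformly on $\mathcal A_{n,N_n}$.

**Step 2 (lower bound on $J$).** We have $v^TJv=\sup_\alpha(2\alpha^TDv-\alpha^T\Omega\alpha)$. Differentiating ${\rm E}_{\theta,\tau}\Phi_{\theta,k}=0$ shows that

$$2\alpha^TDv-\alpha^T\Omega\alpha=\frac1n\sum_kQ_{\alpha^T\Phi_\theta}(\tau_{k+1},\dots,\tau_{k+N})-\frac{\|\alpha\|^2}N .$$

Let $F$ be a finite linear combination, with fixed coefficients, of Mellin functions of length $w$. For large $N$, we can write $F_{[N]}=\alpha^T\Phi_\theta$ with $\|\alpha\|^2\le C_FN$. By (19),

$$v^TJv\ge\frac{N-w+1}{\omega_w}\cdot\frac1n\sum_kQ_F(\tau_{k+1},\dots,\tau_{k+w})-C_F. \tag{23}$$

The function $Q_F$ is bounded, continuous $G$-almost everywhere, and continuous in $\theta$ uniformly in $\tau$. Along $(\theta_n,\tau^{(n)})$, the average in (23) therefore tends to $\int Q_FdG_w$.

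By Result 1(i), we may take $F=\sum_jv_jF_j$, where $F_j$ approximates the $j$th component of $\bar s_w$. The bound (23) is then uniform over unit vectors $v$. Refining the approximation and letting $w\to\infty$, we obtain

$$J/N_n\ge\bar I(\theta|G)-o(1).$$

Since $G$ gives no mass to zeros, the number of windows of length $w_0$ without a zero is $n-o(n)$. Hence $(\theta_n,\tau^{(n)})\in\mathcal A_{n,N_n}$ for large $n$, and (22) gives (12).

For arbitrary uninterrupted records, use only Mellin functions with $\lambda=0$. They span the centered polynomials in the phases, and $Q_F$ does not depend on the positive texture. The same argument gives $J/N_n\ge I^{\rm Ph}-o(1)$. ∎

### G. Proof of Result 5

We use the van Trees inequality [22]. If a scalar $a$ has a smooth, compactly supported prior with finite Fisher information $i_0$, and the data have Fisher information $i(a)$, then the Bayes mean square error is at least $1/({\rm E}\,i(a)+i_0)$. Estimates of $q^T\theta$ may be clipped to $q^T\Theta$, so the losses are bounded.

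In the finite-sample models below, the density and its derivative are continuous in $L^1$, and the score has a bounded fourth moment. Their Fisher information is therefore continuous in the parameter.

**Part (i).** The upper bound follows from Result 4, applied to sequences that nearly attain the supremum.

For the lower bound, fix $\epsilon$, and put $v=\bar I^{-1}q$ and $\kappa=q^Tv=v^T\bar Iv$. For a large $w$, Result 1(ii) gives $(H,h)$, with $H$ as close to $G_w$ as desired, such that $i_v(H,h)\le v^T\bar I_wv+1$. For $|a|\le a_0$ with $a_0$ small, the information of this submodel is at most $v^T\bar I_wv+2$.

Take the parameter $\theta+av$. Form a record from $\lfloor n/w\rfloor$ independent texture runs of law $(1+ah)H$ and a last run of fewer than $w$ ones, with $L$ zeros between runs. The ball $d(\cdot,G)\le\epsilon$ contains a neighborhood of $G$ defined by finitely many bounded continuous functions of finitely many coordinates. Choose $w$ large, $H$ close to $G_w$ and $a_0$ small. Hoeffding's inequality then shows that $d(G_\tau,G)\le\epsilon$ outside an event of exponentially small probability, uniformly in $a$ and $L$. Hence $\mathcal R_n(\epsilon)$ is at least $n$ times the Bayes risk, minus $o(1)$.

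For fixed $n$, let $L\to\infty$. Since $R(k)\to0$ uniformly on $\Theta$, the joint law of the speckle on the runs converges in total variation to the product of its marginals. The Bayes risk thus converges to that of independent runs, whose informations add. The van Trees inequality gives

$$\liminf_n\mathcal R_n(\epsilon)\ge\frac{\kappa^2w}{v^T\bar I_wv+2}.$$

The right side tends to $\kappa$ as $w\to\infty$.

**Part (ii).** Write $F_k=F(x_{k+1},\dots,x_{k+w})$ and $t=\frac12\log\tau$. Append $w-1$ terms equal to zero to $(t_1,\dots,t_n)$, repeat periodically, and shift at random. This defines a stationary texture law, so the conditional means of the $F_k$ sum to zero over a period. Consequently,

$${\rm E}\Big(\sum_{k=0}^{n-w}F_k\,\Big|\,t\Big)=c_-(t_1,\dots,t_{w-1})+c_+(t_{n-w+2},\dots,t_n),$$

where $c_\pm$ are bounded and do not depend on $n$.

Let a superscript $\gamma$ denote convolution, in each coordinate of $y$ or $t$, with the same Fejér kernel. The identity persists for $F^\gamma$ and $c_\pm^\gamma$. Use (17) in length $w-1$ to define the bounded statistics

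$$\tilde c_\pm(y,u)=\sum_jg_j(u)\int c_\pm(y+t')\kappa_j(t')\,dt' .$$

Their conditional means are $c_\pm^\gamma(t)$. Evaluating them on the first and last $w-1$ samples, we obtain

$$\sum_kF_k^\gamma-\tilde c_--\tilde c_+\in\mathcal U_n .$$

By Lemma 1(a), applied conditionally on the texture, this function differs from $\sum_kF_k$ in $L^2$ by at most $[n\omega_w{\rm E}(F^\gamma-F)^2]^{1/2}+O(1)$. Both functions have $L^2$ norm $O(\sqrt n)$.

Insert this element of $\mathcal U_n$ in (4) with $v=\bar I^{-1}q$, and divide by $n$. Let $n\to\infty$, and then let $\gamma$ concentrate, so that ${\rm E}(F^\gamma-F)^2\to0$. We get $2\kappa-\liminf_nn^{-1}{\rm Var}(\sum_kF_k)\le\kappa$, as claimed.

**Part (iii).** The function $I^{\rm Ph}$ is a pointwise limit of continuous functions. By Baire's theorem, it has a continuity point $\theta_0\in O$. Take $v=I^{\rm Ph}(\theta_0)^{-1}q$ and a smooth prior on a short segment $\{\theta_0+av\}$.

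Give $t$ the law $\mathcal N(0,\sigma^2I)$. For fixed $n$, the total variation distance between the laws of $(y,u)$ and $(t,u)$ is $O(1/\sigma)$, uniformly in $\theta$. Letting $\sigma\to\infty$, the maximal risk is therefore at least the Bayes risk based on the phases alone.

By the van Trees inequality and dominated convergence, the lower limit of $n$ times this risk is at least $(q^Tv)^2/{\rm E}[v^TI^{\rm Ph}(\theta_0+av)v]$. Shrinking the segment and using continuity at $\theta_0$ completes the proof. ∎
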